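# LOCKING AT RE-ENTRANT CORNERS IN FINITE ELEMENT METHODS FOR OPTIMAL CONTROL WITH SINGULAR GRADIENT STATE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linear finite element discretization of Poisson control with a pointwise bound on the gradient of the state is analyzed on a polygon with one re-entrant corner. Suppose that the bound is asymptotic, with an algebraic remainder, to a multiple of the gradient modulus of the corner singularity, and that the optimal state has the largest stress intensity factor this bound permits. Then the discrete solutions stay a fixed distance from the solution on every quasi-uniform family of meshes. Their limits solve a problem with a stricter, mesh-dependent bound on the stress intensity factor. On every bisection mesh of right isosceles triangles, the error is at least a negative power of the logarithm of the mesh size at the corner, whatever marking strategy produced the mesh. A benchmark of Hintermüller, Hinze and Hoppe is proved to lock on quasi-uniform meshes. On such meshes, a rank-one correction of the discrete constraint restores convergence for every square integrable bound that is bounded away from zero.

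*Mathematics subject classification:* 65N30, 65N50, 49M25, 49K20, 65N15.

*Key words:* Adaptive finite element method, Corner singularity, Lavrentiev phenomenon, Lower error bounds, Pointwise gradient constraints, State constraints.

## 1. Introduction

We consider the optimal control problem

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{subject to} & -\Delta y=u+f,\qquad |\nabla y|\le\psi\ \text{ a.e. in }\Omega .
\end{array}\right.\tag{P}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with exactly one re-entrant corner, located at the origin and of angle $\omega\in(\pi,2\pi)$. The data satisfy $\alpha>0$, $f,y_d,\psi\in L^2(\Omega)$, and $\psi\ge\underline\psi$ for a constant $\underline\psi>0$.

Gradient constraints model limits on stresses, and stresses are largest at re-entrant corners. There a state behaves like $k\,r^\lambda\sin\lambda\phi$, where $\lambda=\pi/\omega$ and $k$ is the stress intensity factor. A bound $\psi$ that grows more slowly than $r^{\lambda-1}$ forces $k=0$. A bound that grows faster places no local restriction on $k$. The growth $r^{\lambda-1}$ is the one that expresses a fracture criterion $|k|\le k_*$, and we call it *critical*.

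On smooth domains, optimality conditions go back to Casas and Fernández [5]. Error estimates in settings with continuous state gradients were proved in [6, 9, 14]. Wollner [17, 18] obtained optimality conditions and a priori estimates on non-convex polygons when the gradient is required to be bounded.

Hintermüller, Hinze and Hoppe [10] admitted unbounded $\psi$ in order to treat corners without a Slater point. They discretized (P) by linear elements and element averages of $\psi$, and based an adaptive method on residual estimators. All three of their test problems have critical bounds. Their error bound contains a term that involves the unknown continuous solution, and it leaves open whether the discrete solutions converge to the solution of (P).

We show that in general they do not. Let $\psi$ be critical in the sense of (2.4) below, and let the optimal state satisfy $|k|=k_*$.

- The error stays bounded away from zero on every quasi-uniform family of meshes. The same holds for mildly graded meshes, and for bisection meshes of right isosceles triangles with any algebraic grading (Theorem 3.1).
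- On *every* such bisection mesh, graded or not, the energy error of the state is at least $c(2+|\log h_0|)^{-\beta}$, where $h_0$ is the mesh size at the corner (Theorem 3.2). Hence no adaptive loop with boundedly many bisections per element and step converges linearly.
- Example 2 of [10] satisfies $|k|=k_*$ (Proposition 6.1).

For quasi-uniform meshes we also identify the problem that the scheme actually solves (Theorem 5.1) and give a convergent replacement (Theorem 5.2).

The mechanism is as follows. A discrete harmonic function that is asymptotic to the corner singularity carries the same Dirichlet energy near the corner as the singularity does. The averaged constraint allows strictly less, by Jensen's inequality. A control that is bounded in $L^2$ is too weak to make up the difference.

Wrong limits of conforming methods are familiar from the Lavrentiev phenomenon [1], and density conditions that exclude them for convex constraints are studied in [11]. Re-entrant corners cause a related paradox for hinged plates [12], and higher order control discretizations can have infeasible limits [15]. In the present case the domain is resolved exactly, the discretization of the state equation converges, and all limits are feasible. To our knowledge this form of locking has not been observed before.

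Section 2 describes the constraint at the corner. Section 3 introduces the discrete problem and states the main results, which are proved in Section 4. The limit problem and the corrected scheme are the subject of Section 5, and Section 6 treats the test example.

**Notation.** We write $\|\cdot\|_D$ for the $L^2(D)$-norm, omitting $D=\Omega$, and $(\cdot,\cdot)$ for the $L^2$-inner product. The mean of $v$ over a triangle $T$ is $\langle v\rangle_T$, and $x_T$ is the centroid of $T$. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ if also $b\lesssim a$. In Section 4 the hidden constants depend only on $\omega$, the minimal angle of the mesh and, where it is assumed, the constants in (3.1).

## 2. Corner Singularity and Critical Bounds

### 2.1. The stress intensity factor

Let $K_\rho:=\{0<r<\rho,\ 0<\phi<\omega\}$ in polar coordinates. Fix $R_0\le1$ with $\Omega\cap\{r<2R_0\}=K_{2R_0}$, and a smooth radial function $\chi$ that equals one for $r\le R_0$ and zero for $r\ge 2R_0$. We set

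$$
s:=r^\lambda\sin\lambda\phi,\qquad g:=|\nabla s|=\lambda r^{\lambda-1},\qquad S:=\chi s,\qquad S^*:=\chi r^{-\lambda}\sin\lambda\phi .
$$

Let $G$ be the solution operator of the Dirichlet problem for $-\Delta$. By [8, Chap. 4], for $p=2$ and for $p>2$ close to $2$, every $v=GF$ with $F\in L^p(\Omega)$ splits as

$$
v=k(v)S+z,\qquad |k(v)|+\|z\|_{W^{2,p}}\le C\|F\|_{L^p}. \tag{2.1}
$$

Green's formula gives the extraction formula (see [2, 4])

$$
\pi k(v)=(F,S^*)+(v,\Delta S^*). \tag{2.2}
$$

Since $\nabla z\in L^q$ for all $q<\infty$, we have, for $R\le R_0$ and $0<\tau\le(1-\lambda)/2$,

$$
\|\nabla s\|_{K_R}=\sqrt{\pi/2}\,R^\lambda,\qquad \|\nabla(v-k(v)s)\|_{K_R}\le CR^{\lambda+\tau}\|F\|. \tag{2.3}
$$

### 2.2. Active corners

We call $\psi$ *critical* if there are $k_*>0$, $C_\psi\ge0$ and $\tau>0$ such that

$$
|\psi/g-k_*|\le C_\psi r^\tau\quad\text{a.e. in }K_{R_0}. \tag{2.4}
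$$

We may assume $\tau\le(1-\lambda)/2$. By (2.3), every feasible state $v$ then satisfies $|k(v)|\le k_*$.

Problem (P) is strictly convex and coercive, and $(0,-f)$ is feasible. It therefore has a unique solution $(y,u)$. We say that *the corner is active* if $|k(y)|=k_*$. The next result shows that this happens when the bound serves only to reduce the stress intensity factor.

**Proposition 2.1.** *Let $f\in L^p(\Omega)$ for some $p>2$. Suppose that the optimal state $y^0$ of the problem without gradient constraint satisfies $|k(y^0)|>k_*>0$. If $\psi=k_*\lambda|x|^{\lambda-1}+m$ with a sufficiently large constant $m$, then the corner is active.*

*Proof.* Let $(\hat y,\hat u)$ minimize $J$ subject to the state equation and $|k(\hat y)|\le k_*$. Strict convexity gives $|k(\hat y)|=k_*$. By (2.2), the function $\alpha\hat u+G(\hat y-y_d)$ is a multiple of $S^*+G\Delta S^*$, which lies in $L^q$ for $q<2/\lambda$. Hence (2.1) applies with some $p>2$, and $\nabla(\hat y-k(\hat y)S)$ is bounded. For large $m$, the pair $(\hat y,\hat u)$ is thus feasible for (P). Since it solves a relaxation of (P), it solves (P). □

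## 3. Discrete Problem and Locking

Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ whose angles are bounded below by a fixed constant. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation, and $R_h$ the Ritz projection. We set

$$
h_T:=\operatorname{diam}T,\qquad r_T:=\max_{x\in T}|x|,\qquad h:=\max_T h_T,\qquad h_0:=\max_{T\ni0}h_T .
$$

The discrete problem of [10] is

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y_h,u_h)\quad\text{over }(y_h,u_h)\in V_h\times L^2(\Omega)\\
\text{subject to} & y_h=R_hG(u_h+f),\qquad |\nabla y_h|_T|\le\langle\psi\rangle_T\ \text{ for all }T\in\mathcal T_h .
\end{array}\right.\tag{P$_h$}
$$

It has a unique solution. The optimal controls are bounded in $L^2(\Omega)$ independently of the mesh, because $(0,-f)$ is feasible.

If $h\to0$ and feasible pairs satisfy $u_h\rightharpoonup\tilde u$, then $y_h\to\tilde y:=G(\tilde u+f)$ in $H^1$. The element averages of $\psi$ converge to $\psi$ in $L^2$, so $(\tilde y,\tilde u)$ is feasible for (P).

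We use two classes of meshes. A mesh is *$\mu$-graded*, with $0<\mu\le1$, if

$$
h_T\le C_g\,h_0^{\mu}\,r_T^{1-\mu}\quad\text{for all }T\in\mathcal T_h. \tag{3.1}
$$

Quasi-uniform meshes satisfy (3.1) with $\mu=1$. The usual corner gradings $h_T\approx h\,r_T^{1-\mu}$ satisfy it as well.

For the second class, let $\mathcal U_0$ be the tiling of the plane obtained by cutting every square of a square grid along both diagonals. Suppose that $\bar\Omega$ is a union of tiles. Then $\omega\in\{\frac54\pi,\frac32\pi,\frac74\pi\}$, and the L-shaped domain is an example. Bisecting every tile of $\mathcal U_m$ at the midpoint of its hypotenuse gives $\mathcal U_{m+1}$. A *bisection mesh* is a conforming triangulation by tiles from $\bigcup_m\mathcal U_m$. Every mesh produced from $\mathcal U_0$ by newest vertex bisection, with the hypotenuses as initial refinement edges, is of this kind.

We can now state the main results.

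**Theorem 3.1.** *Let $\psi$ be critical. Consider meshes with $h\to0$ that satisfy (3.1) with fixed $\mu$ and $C_g$. Assume that $\mu\ge\lambda$ or that the meshes are bisection meshes. Then there is $\theta_0<1$, depending only on $\omega$, $\mu$, $C_g$ and the minimal angle, with the following property. If $(y_h,u_h)$ is feasible for $(P_h)$, $(u_h)$ is bounded in $L^2$, and $y_h\to\tilde y$ in $H^1$, then*

$$
|k(\tilde y)|\le\theta_0k_*. \tag{3.2}
$$

*If $|k(y)|>\theta_0k_*$, and in particular if the corner is active, the solutions of $(P_h)$ therefore satisfy*

$$
\liminf_{h\to0}\|y-y_h\|>0,\qquad\liminf_{h\to0}\|u-u_h\|>0,\qquad\liminf_{h\to0}J(y_h,u_h)>J(y,u). \tag{3.3}
$$

**Theorem 3.2.** *Let $\psi$ be critical and the corner active. There are $\beta=\beta(\omega,\tau)$ and $c>0$ such that, on every bisection mesh, the solution of $(P_h)$ satisfies*

$$
\|\nabla(y-y_h)\|\ge c\,(2+|\log h_0|)^{-\beta},\qquad
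\|y-y_h\|+\|u-u_h\|\ge c\,(2+|\log h_0|)^{-2\beta}. \tag{3.4}
$$

Suppose that an adaptive loop bisects each element at most a fixed number of times per step. After $m\ge1$ steps we have $|\log h_0|\le Cm$. The energy error is therefore at least $c\,m^{-\beta}$, for every estimator and every marking rule. If the number $N$ of elements grows geometrically, the error is at least $c(\log N)^{-\beta}$.

Theorem 3.2 does not exclude convergence at such a slow rate. It also makes no claim for other refinement rules, such as the one used for the adaptive computations in [10].

## 4. Local Analysis at the Corner

Both theorems follow from a statement about the discrete Poisson equation alone. Consider a dilated mesh with $h_0\le1$ on a domain that coincides with $K_2$ in $\{r<2\}$. Let $v_h\in V_h$, $F\in L^2(K_1)$ and $\delta>0$ satisfy

$$
(\nabla v_h,\nabla\varphi_h)=(F,\varphi_h)\quad\text{for all }\varphi_h\in V_h\text{ supported in }\bar K_1, \tag{4.1a}
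$$

$$
|\nabla v_h|_T|\le\langle g\rangle_T\quad\text{for all }T\subset\bar K_1, \tag{4.1b}
$$

$$
\|\nabla(s-v_h)\|_{K_1}+\|F\|_{K_1}\le\delta. \tag{4.1c}
$$

Note that (3.1) is invariant under dilation.

**Proposition 4.1.** *Assume (4.1).*

*(a) If (3.1) holds, and if $\mu\ge\lambda$ or the mesh is a bisection mesh, then $\delta\gtrsim1$.*

*(b) On every bisection mesh, $\delta\gtrsim(2+|\log h_0|)^{-\beta_0}$ with $\beta_0=\beta_0(\omega)$.*

The proof rests on four lemmas. Throughout we may assume $\delta\le1$.

### 4.1. Shape regular meshes

For $T\subset\bar K_1$ we define

$$
e:=s-v_h,\qquad d_T:=\int_T\nabla s\cdot\nabla e,\qquad
\gamma_T:=\int_T\big(g^2-|\nabla v_h|^2\big),\qquad q_T:=h_T^4r_T^{2\lambda-4}.
$$

By (4.1b), $\gamma_T\ge\|g-\langle g\rangle_T\|_T^2$. The triangle $T$ contains a disc of radius $\approx h_T$, and $-\partial_rg\gtrsim r_T^{\lambda-2}$ on $T$. Hence

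$$
2d_T=\|\nabla e\|_T^2+\gamma_T,\qquad \gamma_T\gtrsim q_T. \tag{4.2}
$$

By shape regularity, $r_T\gtrsim h_0$. Moreover, there is $\Lambda\ge2$ such that $r_T\le\Lambda\min_Tr$ for all $T$ that meet $\bar K_1$ and do not contain the origin.

Let $\rho_j:=\Lambda^{-j}$, and let $n$ be the largest index with $\rho_n\ge h_0$. For $0\le j\le n$, the set $\mathcal T_j:=\{T:r_T\le\rho_j\}$ contains every element that meets $\bar K_{\rho_{j+1}}$. We put

$$
E_j:=\delta\rho_j^{2\lambda}+\sum_{T\in\mathcal T_j}d_T,\qquad X_j:=\rho_j^{-2\lambda}E_j,\qquad Q_j:=\rho_j^{-2\lambda}\sum_{T\in\mathcal T_j}q_T .
$$

Thus $X_j$ measures the loss of stress intensity at the scale $\rho_j$, and $Q_j$ measures the coarseness of the mesh at that scale. From (4.1) and (4.2) we obtain

$$
Q_j\lesssim X_j\lesssim1,\qquad X_{j+1}\lesssim X_j,\qquad X_0\lesssim\delta,\qquad X_n\gtrsim1 . \tag{4.3}
$$

Fix a smooth radial function $\zeta$ with values in $[0,1]$ that equals one for $r\le\Lambda^{-2}$ and zero for $r\ge\Lambda^{-1}$. For $j\le n-2$ let $\zeta_j:=\zeta(\cdot/\rho_j)$ and $\mathcal A_j:=\mathcal T_j\setminus\mathcal T_{j+2}$. Two estimates will be used repeatedly.

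First, let $\varphi$ be continuous and vanish on the sides of the sector and outside $K_{\rho_{j+1}}$. Assume that $|D^m\varphi|\lesssim r^{\lambda-m}$ on each element for $m=0,1,2$. Then $\|\nabla(\varphi-I_h\varphi)\|_T^2\lesssim q_T$. Since $s$ is harmonic, (4.1a) gives $(\nabla e,\nabla I_h\varphi)=-(F,I_h\varphi)$. Therefore

$$
|(\nabla e,\nabla\varphi)|\lesssim\sum_{T\in\mathcal T_j,\ \varphi|_T\text{ not affine}}(d_Tq_T)^{1/2}+\delta\rho_j^{1+\lambda}. \tag{4.4}
$$

By (4.1b), we have $|\nabla v_h|\lesssim r^{\lambda-1}$ and $|v_h|\lesssim r^\lambda$ in $K_{\rho_1}$. So (4.4) applies to $\zeta_jv_h$ and to $\zeta_je$.

Second, $r\approx\rho_j$ on every $T\in\mathcal A_j$. On such an element the integrands of $d_T$ and $\gamma_T$ have gradients of size $O(\rho_j^{2\lambda-3})$. If $|\nabla\eta|\lesssim\rho_j^{-1}$, it follows that

$$
\int_T\eta\,\nabla s\cdot\nabla e=\langle\eta\rangle_Td_T+O(q_T),\qquad
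\int_T\eta\,(g^2-|\nabla v_h|^2)=\langle\eta\rangle_T\gamma_T+O(q_T). \tag{4.5}
$$

The first lemma says that stress intensity is lost only at scales where the mesh is coarse.

**Lemma 4.1.** *For $0\le j\le i\le n$,*

$$
X_i\lesssim X_j+\sum_{l=j}^{i-1}(X_lQ_l)^{1/2}. \tag{4.6}
$$

*Proof.* By (4.3) we may assume $i\ge j+2$. For $l\le n-2$ let $M_l:=\rho_l^{-2\lambda}\int\zeta_l\nabla s\cdot\nabla e$. Since $d_T\ge0$, (4.5) yields

$$
M_l\lesssim X_l,\qquad \Lambda^{-4\lambda}X_{l+2}\le M_l+CQ_l+\delta. \tag{4.7}
$$

For $l\le n-3$, the radial function $\eta:=\Lambda^{2\lambda}\zeta_{l+1}-\zeta_l$ satisfies $\int_0^\infty\eta\, r^{2\lambda-1}dr=0$. Define $a(r)$ by

$$
a'(r)=\lambda r^{-1-2\lambda}\int_0^rt^{2\lambda}\eta'(t)\,dt,\qquad a(\rho_{l+1})=0 .
$$

Then $a$ is a fixed smooth function of $r/\rho_l$. It is constant near the origin and vanishes for $r\ge\rho_{l+1}$. Moreover,

$$
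\Delta(as)=s\Big(a''+\frac{1+2\lambda}ra'\Big)=\frac{\lambda s\eta'}r=\operatorname{div}(\eta\nabla s).
$$

Hence $\rho_l^{2\lambda}(M_{l+1}-M_l)=(\nabla e,\nabla(as))$, and (4.4) gives

$$
|M_{l+1}-M_l|\lesssim(X_lQ_l)^{1/2}+\delta\rho_l^{1-\lambda}.
$$

We sum over $j\le l\le i-3$. The assertion then follows from (4.7), $\delta\le X_j$, and $Q_{i-2}\lesssim(X_{i-2}Q_{i-2})^{1/2}$. □

The second lemma contains the energy argument from the introduction. It improves the trivial exponent $2\lambda$ by Widman's hole-filling device [16].

**Lemma 4.2.** *There is $\nu\in(0,\lambda)$, depending only on $\omega$ and the minimal angle, such that for $0\le j\le i\le n$*

$$
X_i\lesssim\Lambda^{(2\lambda-\nu)(i-j)}X_j. \tag{4.8}
$$

*Proof.* Let $j\le n-2$ and

$$
Z:=E_j-E_{j+2}\approx\sum_{\mathcal A_j}d_T+\delta\rho_j^{2\lambda}.
$$

For $w\in\{s,v_h,e\}$, integration by parts gives

$$
\int\zeta_j|\nabla w|^2=(\nabla w,\nabla(\zeta_jw))+\frac12\int w^2\Delta\zeta_j. \tag{4.9}
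$$

We subtract the identities for $s$ and $v_h$ and use that $s$ is harmonic. This gives

$$
\int\zeta_j(g^2-|\nabla v_h|^2)=(\nabla e,\nabla(\zeta_jv_h))+\int se\,\Delta\zeta_j-\frac12\int e^2\Delta\zeta_j .
$$

Each term on the right is $O(Z)$.

- For the first, use (4.4) and (4.2), noting that $\zeta_jv_h$ is affine on the elements of $\mathcal T_{j+2}$.
- For the second, note that $\lambda s\Delta\zeta_j=\operatorname{div}(r\zeta_j'\nabla s)$. The term therefore equals $-\lambda^{-1}\int r\zeta_j'\nabla s\cdot\nabla e$, and (4.5) applies.
- For the third, use Poincaré's inequality on the circular arcs with $\rho_{j+2}<r<\rho_{j+1}$, and then (4.2).

Applying (4.5) and (4.2) to the left-hand side, we find

$$
\sum_{\mathcal T_{j+2}}\gamma_T\lesssim Z,\qquad\text{and hence}\qquad\sum_{\mathcal T_j}q_T\lesssim Z .
$$

Now (4.9) with $w=e$ and (4.4) give $\int\zeta_j|\nabla e|^2\lesssim(E_jZ)^{1/2}+Z$. By (4.2),

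$$
E_j=E_{j+2}+Z\lesssim(E_jZ)^{1/2}+Z .
$$

Thus $E_j\le CZ$, that is, $E_{j+2}\le(1-1/C)E_j$. Iteration proves (4.8). □

### 4.2. Bisection meshes

We say that the tiles of $\mathcal U_m$ have generation $m$. If two elements of different generations share an edge, this edge is a leg of the larger element and the hypotenuse of the smaller one. We call it a *step*. Steps between generations $m$ and $m+1$ are parallel to the coordinate axes for one parity of $m$, and *oblique* for the other.

Let $\mathcal N(T)$ consist of $T$ and three surrounding layers of elements, assumed for the moment not to meet the boundary. For unit vectors $b$ and $\ell$, we consider the following system for a continuous piecewise linear function $v$ on $\mathcal N(T)$:

$$
\begin{aligned}
b\cdot\nabla v|_{T'}&=\ell\cdot x_{T'}&&\text{for all }T'\in\mathcal N(T),\\
(\nabla v,\nabla\varphi_z)&=0&&\text{for all interior vertices }z\text{ of }\mathcal N(T).
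\end{aligned}\tag{4.10}
$$

Here $\varphi_z$ is the hat function at $z$. System (4.10) is the linearization of the requirement that a discrete harmonic function satisfy (4.1b) with equality. Near a step it is almost never solvable.

**Lemma 4.3.** *Let an edge $E$ of $T$ be a step. If (4.10) has a solution, then $\ell=\pm b$, and the line spanned by $b$ forms the angle $\pi/4$ with $E$.*

*Proof.* Let $z$ be an interior vertex with neighbours $z+a_i$, listed counterclockwise. Write the counterclockwise jump of $\nabla v$ across the $i$-th edge as $\frac13t_ia_i^\perp$, where $(\xi_1,\xi_2)^\perp=(-\xi_2,\xi_1)$. The jumps add up to zero, so $\sum t_ia_i=0$. The second line of (4.10) says $\sum t_i|a_i|^2=0$. Together with the first line, we get

$$
t_i\,(b\cdot a_i^\perp)=\ell\cdot(a_{i+1}-a_{i-1}), \tag{4.11}
$$

$$
\sum_it_i\,p(a_i)=0\quad\text{for all }p\in\operatorname{span}\{\xi_1,\xi_2,|\xi|^2\}. \tag{4.12}
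$$

These conditions are invariant under similarities.

*Step 1: patches.* Let $z$ be the right-angle vertex of an element. By conformity, the square formed by the four tiles of that generation around $z$ is a union of elements. We normalize it to $[-1,1]^2$, with the given element as its bottom quarter.

A tile whose hypotenuse is a mesh edge is not bisected. Sorting by the number of bisected quarters therefore leaves the following patches, up to similarity.

- **Type 0** (none): neighbours $(\pm1,0),(0,\pm1)$.
- **Type I** (one): neighbours $(\pm1,\pm1),(0,1)$.
- **Type II** (two adjacent): neighbours $(\pm2,0),(\pm1,1),(0,L),(0,-2)$, with $L\in\{1,2\}$.
- **Type II′** (two opposite): neighbours $(\pm1,\pm1),(\pm1,0)$.
- **Type III** (three): neighbours $(\pm1,-1),(\pm1,0),(A,A),(-A',A'),(0,A_0)$, where $(A,A',A_0)$ is one of $(1,1,1)$, $(\frac12,1,1)$, $(\frac12,\frac12,1)$, $(\frac12,\frac12,\frac12)$.

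We multiply (4.12) by those of the factors $b_1$, $b_2$, $b_2-b_1$, $b_2+b_1$ that belong to edges with $p(a_i)\neq0$, and insert (4.11). No division is needed, so the following relations hold for all $b$:

$$
\begin{array}{lll}
\text{type} & p & \text{relation}\\ \hline
0 & |\xi|^2 & b_1\ell_2+b_2\ell_1=0\\
\mathrm I & \xi_1 & b_2\ell_1=0\\
\mathrm I & |\xi|^2-\xi_2 & 7b_1\ell_1=8b_2\ell_2\\
\mathrm{II} & \xi_1 & \ell_1=Lb_1b_2\ell_2\\
\mathrm{II} & |\xi|^2-2\xi_2 & 6b_1\ell_2+(6+L)b_2\ell_1=0\\
\mathrm{II}' & |\xi|^2 & (3b_2^2-b_1^2)\ell_2=4b_1b_2\ell_1\\
\mathrm{III},\ A=A'\quad & \xi_1 & \big(Ab_2^2+(1-A)b_1^2\big)\ell_1=(1-A_0)b_1b_2\ell_2 .
\end{array}
$$

*Step 2: generic directions.* Call $(b,\ell)$ *exceptional* if $\arg b\in\frac\pi4\mathbb Z$ and $\ell$ is parallel or perpendicular to $b$. Suppose that $(b,\ell)$ is not exceptional.

Type I implies $b_2=\ell_1=0$, and type II implies $b_1=\ell_1=0$. Both types are therefore excluded, and every vertex with two adjacent right angles has type 0. At such a vertex we get $\ell=\pm(b_1,-b_2)$ if its edges are parallel to the axes, and $\ell=\pm(b_2,b_1)$ if they are diagonal.

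Now let $z$ be the right-angle vertex of the larger element at $E$. It does not have type 0. In each remaining case, one of its neighbours has two adjacent right angles.

- Type II′: the neighbour $(1,0)$ gives $\ell=\pm(b_1,-b_2)$. The relation at $z$ then gives $b_2=0$.
- Type III with $(1,1,1)$: the same neighbour and the relation at $z$ give $b_1b_2=0$.
- Type III with $(\frac12,1,1)$: the neighbours $(-1,0)$ and $(\frac12,\frac12)$ give both forms of $\ell$, which are orthogonal to each other.
- Type III with $(\frac12,\frac12,1)$: the neighbour $(\frac12,\frac12)$ gives $\ell=\pm(b_2,b_1)$. The relation at $z$ gives $\ell_1=0$.
- Type III with $(\frac12,\frac12,\frac12)$: the neighbour $(0,\frac12)$ gives $\ell=\pm(b_1,-b_2)$. The relation at $z$ gives $b_1(1+b_2^2)=0$.

Each case is impossible or makes $(b,\ell)$ exceptional. Hence $(b,\ell)$ is exceptional.

*Step 3: exceptional directions.* Suppose $\ell\perp b$. The two elements at $E$ have edges in all four directions, so one of these edges is parallel to $b$. Its two opposite vertices lie on different sides of it, which contradicts (4.11). Hence $\ell=\pm b$.

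Suppose that $E$ is parallel to $b$. By (4.11), the two vertices opposite to $E$ have the same orthogonal projection onto $E$. But one projects to the midpoint and the other to an endpoint.

Suppose that $E$ is perpendicular to $b$. Take the smaller element at $E$ as the bottom quarter in Step 1, so that $b_1=\ell_1=0$. In every patch, the height $\xi_2$ of the neighbours is nondecreasing along the right half and nonincreasing along the left half. By (4.11), $b_2\ell_2t_i\ge0$ for every non-vertical edge, with strict inequality for $a_i=(1,-1)$.

Let $(0,A_0)$ be the vertical neighbour, and put $A_0=1$ if there is none. The polynomial $p=|\xi|^2-A_0\xi_2$ vanishes at $(0,A_0)$, is nonnegative at all neighbours, and is positive at $(1,-1)$. This contradicts (4.12). □

We use this rigidity to improve the bound $Q_j\lesssim X_j$ by a power.

**Lemma 4.4.** *There is $\gamma=\gamma(\omega)>0$ such that $Q_{j+1}\lesssim X_j^{1+\gamma}$ for $0\le j<n$ on every bisection mesh.*

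*Proof.* We first show that

$$
\rho_i^{-2\lambda}\sum_{T\in\mathcal T_i\setminus\mathcal T_{i+1}}q_T\lesssim X_{i-1}^{1+\gamma}\qquad(1\le i<n). \tag{4.13}
$$

We rescale so that $\rho_{i-1}=1$, which does not increase the norm of $F$. With $X:=X_{i-1}$ and $\tilde d_T:=d_T+\|F\|_T^2$ we have $\sum_{T\subset\bar K_1}\tilde d_T\le X$. The elements in (4.13) satisfy $\Lambda^{-2}<r_T\le\frac12$ and $h_T^4\approx q_T\lesssim X$. We may assume that $X$ is small, since otherwise (4.13) is trivial.

Near a side of the sector, we reflect the mesh and extend $s$, $v_h$ and $F$ as odd functions. The tilings are invariant under this reflection. By antisymmetry, the discrete equation also holds at the vertices on the side. We can thus treat all elements below as interior ones.

*Step 1: linearization.* Let $T$ be a small element with $r_T\approx1$ and $r_T\le\frac34$, and let $x_0$ be one of its vertices. Put

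$$
W_T:=h_T^{-4}\sum_{T'\in\mathcal N(T)}\tilde d_{T'}\gtrsim1,\qquad b:=\frac{\nabla s(x_0)}{g(x_0)},\qquad \ell:=\frac{x_0}{|x_0|},
$$

$$
v(\xi):=\frac{v_h(x_0+h_T\xi)-v_h(x_0)-h_T\nabla s(x_0)\cdot\xi}{h_T^2\,\partial_rg(x_0)} .
$$

For $T'\in\mathcal N(T)$, (4.2) gives $\|\nabla e\|_{T'}\lesssim W_T^{1/2}h_T^2$. Hence $|\nabla v|\lesssim W_T^{1/2}$, and

$$
g(x_0)\,b\cdot\int_{T'}\nabla e=d_{T'}+O(h_T^2\|\nabla e\|_{T'})=O(W_Th_T^4).
$$

We also have $D^2s(x_0)b=\partial_rg(x_0)\,\ell$ and $|(F,\varphi_z)|\lesssim W_T^{1/2}h_T^3$. Taylor expansion of $s$ now shows that $v$ solves (4.10) on the rescaled patch up to a residual of size $O(W_Th_T)$.

If $\phi$ is the polar angle of $x_0$, then $\arg\ell=\phi$ and $\arg b=\frac\pi2+(1-\lambda)\phi$. We draw two conclusions.

(i) Let $x_0$ have type 0. In either orientation of the patch, the computation of the type 0 relation, carried out with residuals, gives

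$$
W_Th_T\gtrsim|\sin(2(2-\lambda)\phi)|. \tag{4.14}
$$

(ii) Let an edge of $T$ be an oblique step. We have $\ell=\pm b$ only for $\phi=\omega/2$, and this direction is not parallel to a coordinate axis. So $(b,\ell)$ lies in a fixed compact semialgebraic set on which, by Lemma 4.3, system (4.10) has no solution.

Let $m(R)$ be the least norm of the residual over this set and over all $v$ with $v(0)=0$ and $|\nabla v|\le R$. The function $m$ is positive, nonincreasing and semialgebraic. A semialgebraic function of one variable grows at most polynomially [3, Prop. 2.6.1], and only finitely many rescaled patches occur. Thus $m(R)\gtrsim R^{-N}$ for $R\ge1$, with a fixed $N$. It follows that $W_Th_T\gtrsim W_T^{-N/2}$, that is,

$$
W_T\gtrsim h_T^{-3\kappa},\qquad\kappa:=\frac{2}{3(N+2)}. \tag{4.15}
$$

*Step 2: counting.* Let $T$ occur in (4.13), and let $B_T$ be the open disc about $x_T$ of radius $t:=h_T^{1-\kappa}$. We claim that

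$$
\sum\{\tilde d_{T'}:\ T'\subset2B_T,\ h_{T'}\approx h_T\}\gtrsim h_T^{4-3\kappa}. \tag{4.16}
$$

Let $\mathcal C$ be the set of elements that can be reached from $T$ by crossing edges that meet $B_T$ and are not oblique steps. These elements belong to at most two consecutive generations. If one of them has an oblique step as an edge, (4.15) gives (4.16).

Otherwise $\mathcal C$ covers $B_T$. Consider an element that meets $\frac12B_T$. Either its right-angle vertex has type 0, or the patch of that vertex contains an element of the finer generation, whose right-angle vertex has type 0. So every point of $\frac12B_T$ lies within distance $O(h_T)$ of a vertex of type 0.

The sine in (4.14) has simple zeros. Its modulus is therefore $\gtrsim t$ at $\gtrsim(t/h_T)^2$ of these vertices, and the associated patches have bounded overlap. By (4.14), they contribute

$$
\gtrsim(t/h_T)^2h_T^3t=h_T^{4-3\kappa}.
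$$

This proves (4.16).

A given $T'$ occurs in (4.16) for at most $Ch_{T'}^{-2\kappa}$ elements $T$. Multiplying (4.16) by $h_T^{2\kappa}$ and summing, we get $\sum h_T^{4-\kappa}\lesssim X$. Since $h_T\lesssim X^{1/4}$, (4.13) follows for every $\gamma\le\kappa/4$.

*Step 3: summation over scales.* We choose $\gamma$ so small that also $(2\lambda-\nu)(1+\gamma)<2\lambda$. By (4.3), $Q_n\lesssim1\lesssim X_{n-1}^{1+\gamma}$. Then (4.13) and (4.8) yield

$$
Q_{j+1}\lesssim\sum_{i=j+1}^n\Lambda^{-2\lambda(i-j)}X_{i-1}^{1+\gamma}\lesssim X_j^{1+\gamma}.\qquad\square
$$

### 4.3. Proofs of the main results

*Proof of Proposition 4.1.* We begin with (b). Lemmas 4.1 and 4.4 and (4.3) give a constant $C_1\ge1$ with

$$
X_i\le C_1\Big(X_j+\sum_{l=j}^{i-1}X_l^{1+\gamma/2}\Big)\qquad(0\le j\le i\le n).
$$

If $(n-j)(2C_1X_j)^{1+\gamma/2}\le X_j$, induction on $i$ shows $X_n\le2C_1X_j$, so that $X_j\gtrsim1$. Otherwise $(n-j)X_j^{\gamma/2}\gtrsim1$. In both cases,

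$$
X_{n-m}\gtrsim(1+m)^{-2/\gamma}\qquad(0\le m\le n). \tag{4.17}
$$

The choice $m=n$ proves (b) with $\beta_0=2/\gamma$.

We turn to (a). Since $r_T\gtrsim h_0$, condition (3.1) remains valid, with another constant, when $\mu$ is decreased. If $\mu\ge\lambda$, we replace $\mu$ by $\lambda-\nu/4$. Thus $\mu<\lambda$ in all cases, and

$$
Q_j\lesssim\rho_j^{-2\lambda}h_0^{2\mu}\int_{K_{\rho_j}}r^{2\lambda-2\mu-2}\,dx\lesssim\Lambda^{-2\mu(n-j)} .
$$

By (4.6), the number $Y:=\max_{i\le n-m}X_i$ satisfies $Y\lesssim\delta+Y^{1/2}\Lambda^{-\mu m}$. Hence

$$
X_{n-m}\lesssim\delta+\Lambda^{-2\mu m}. \tag{4.18}
$$

On the other hand, (4.8) gives $X_{n-m}\gtrsim\Lambda^{-(2\lambda-\nu)m}$, and on bisection meshes we have (4.17). Under either hypothesis, one of these lower bounds decays more slowly than $\Lambda^{-2\mu m}$. For a sufficiently large fixed $m$, (4.18) therefore implies $\delta\gtrsim1$, provided $n\ge m$. If $n<m$, the same conclusion follows directly from (4.3). □

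*Proof of Theorem 3.1.* Let $\tilde y$ be any feasible state of (P), and let $(y_h,u_h)$ be feasible for $(P_h)$ with bounded controls. After a change of sign we may assume $k(\tilde y)\ge0$. For $h_0\le R\le R_0$ we put $k_R:=k_*+C_\psi R^\tau$ and

$$
v_h(x):=\frac{y_h(Rx)}{k_RR^\lambda},\qquad F(x):=\frac{R^{2-\lambda}}{k_R}(u_h+f)(Rx).
$$

By (2.3) and (2.4), conditions (4.1) hold with

$$
\delta=\sqrt{\pi/2}\,\Big(1-\frac{k(\tilde y)}{k_*}\Big)+C_2\Big(R^\tau+R^{-\lambda}\|\nabla(\tilde y-y_h)\|_{K_R}\Big), \tag{4.19}
$$

where $C_2$ is independent of $R$ and of the mesh.

Now let $\tilde y$ be the limit in the theorem, which is feasible by Section 3. Proposition 4.1(a) gives $\delta\ge\delta_0$ for some $\delta_0\in(0,1]$. Letting first $h\to0$ and then $R\to0$, we obtain (3.2) with $\theta_0=1-\delta_0\sqrt{2/\pi}$.

Suppose that one of the inequalities (3.3) fails. We pass to a subsequence along which it fails and $u_h$ converges weakly. Its limit is feasible for (P), and it equals $(y,u)$. For the third inequality this follows from weak lower semicontinuity of $J$ and uniqueness. We have a contradiction to (3.2). □

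*Proof of Theorem 3.2.* We use (4.19) with $\tilde y=y$, so that the first term vanishes. With $L:=2+|\log h_0|$, Proposition 4.1(b) gives

$$
R^\tau+R^{-\lambda}\|\nabla(y-y_h)\|\ge2c_1L^{-\beta_0}\qquad(h_0\le R\le R_0).
$$

If $h_0$ is below a fixed threshold, the choice $R^\tau=c_1L^{-\beta_0}$ is admissible. It yields the first estimate with $\beta=\beta_0(1+\lambda/\tau)$.

Above the threshold, $y_h$ is affine on one of finitely many tiles at the origin. The state $y$ is affine on none of them, because $k(y)\ne0$. So the error is bounded below in this case too.

Finally, the two state equations give

$$
\|\nabla(y-y_h)\|^2=(u+f,y-y_h)+(u_h-u,y_h)\le C\big(\|y-y_h\|+\|u-u_h\|\big),
$$

which proves the second estimate. □

## 5. Limit Problem and a Corrected Scheme

In this section the meshes are quasi-uniform and $h\to0$. We put $\varepsilon:=h^{\lambda-1/2}$. An element is called *near* if $r_T\le\varepsilon^{1/2}$, and *far* otherwise. We define

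$$
\boldsymbol\xi_T:=\langle\nabla(R_hS-S)\rangle_T,\qquad
\theta_h:=\min_{T\text{ near}}\frac{\langle g\rangle_T}{|\nabla R_hS|_T|}\in(0,\infty].
$$

These quantities are independent of $f$, $y_d$, $\alpha$ and $\psi$. They are obtained from one discrete Poisson problem.

**Lemma 5.1.** *(a) For fixed $z\in H^2(\Omega)\cap H_0^1(\Omega)$, we have $\max_T|\langle\nabla(z-R_hz)\rangle_T|\to0$.*

*(b) Uniformly in such $z$, we have $\max_{T\text{ near}}|\nabla R_hz|_T|/\langle g\rangle_T=o(1)\|z\|_{H^2}$.*

*(c) We have $\|\boldsymbol\xi\|\lesssim h^\lambda$, $\max_T|\boldsymbol\xi_T|\lesssim h^{\lambda-1}$, and $\max_{T\text{ far}}|\boldsymbol\xi_T|\to0$.*

*Proof.* For $v=GF$, the splitting (2.1), interpolation and duality give

$$
\|\nabla(v-R_hv)\|\lesssim h^\lambda\|F\|,\qquad\|v-R_hv\|\lesssim h^{2\lambda}\|F\|. \tag{5.1}
$$

Let $D_m:=\Omega\cap B(x_T,m\varepsilon)$. We use the local energy estimate of Nitsche and Schatz [13], in the form valid up to the boundary [7, Thm. 3.4]. For small $\varepsilon$ and $h/\varepsilon$ it states that

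$$
\|\nabla(v-R_hv)\|_{D_1}\lesssim\|\nabla(v-I_hv)\|_{D_2}+\varepsilon^{-1}\|v-I_hv\|_{D_2}+\varepsilon^{-1}\|v-R_hv\|_{D_2}.
$$

Since $h^{2\lambda}/\varepsilon=h\varepsilon$, it follows that

$$
|\langle\nabla(v-R_hv)\rangle_T|\lesssim\|D^2v\|_{D_3}+\varepsilon\|F\|. \tag{5.2}
$$

Absolute continuity of the integral now gives (a).

By (5.2) and Sobolev's embedding, $|\nabla R_hz|_T|\le C_qh^{-2/q}\|z\|_{H^2}$ for every $2\le q<\infty$. On near elements, $\langle g\rangle_T$ is bounded below by a fixed negative power of $h$. This gives (b).

The first two bounds in (c) follow from (5.1). On far elements we have $\|D^2S\|_{D_3}\lesssim\varepsilon^{\lambda/2}$, so the last assertion follows from (5.2). □

**Theorem 5.1.** *Let $\psi$ be critical and the meshes quasi-uniform. Then $\limsup\theta_h\le\theta_0<1$. Along every sequence with $\theta_h\to\theta$, the solutions of $(P_h)$ converge in $H^1\times L^2$ to the solution of (P) with the additional constraint*

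$$
|k(y)|\le\theta k_*. \tag{5.3}
$$

*Proof.* Let $\theta_h\to\theta\in[0,\infty]$. Let $v=k(v)S+z$ be a feasible state of (P) with $|k(v)|\le\min(\theta,1)k_*$.

On far elements, Lemma 5.1 gives $\nabla R_hv|_T=\langle\nabla v\rangle_T+o(1)$, and we have $|\langle\nabla v\rangle_T|\le\langle\psi\rangle_T$. On near elements, Lemma 5.1(b) and (2.4) give

$$
|\nabla R_hv|_T|\le\big(|k(v)|/\theta_h+o(1)\big)\langle g\rangle_T\le(1+o(1))\langle\psi\rangle_T .
$$

Since $\psi\ge\underline\psi$, there are numbers $t_h\to1$ such that $(t_hR_hv,\,-t_h\Delta v-f)$ is feasible for $(P_h)$. These pairs converge to $(v,-\Delta v-f)$.

Every $k\in(0,k_*)$ is the stress intensity factor of a feasible state. Indeed, take $k\,a(r)s$ with a cut-off function $a$ of small support that satisfies $0\le a\le1$ and $-\lambda\le ra'\le0$. Then $|\nabla(as)|\le g$. Hence (3.2) implies $\theta\le\theta_0$.

Now let $(y_h,u_h)$ solve $(P_h)$. We apply (2.1) to $G(u_h+f)$ and use the constraint on an element that attains the minimum in $\theta_h$. By Lemma 5.1(b),

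$$
|k(G(u_h+f))|\le\theta_h(k_*+o(1)).
$$

So every weak accumulation point is feasible for (P) and satisfies (5.3). By the first part of the proof, $\limsup J(y_h,u_h)$ does not exceed the minimum of $J$ over such pairs. Weak lower semicontinuity and uniqueness of the minimizer give weak convergence to it, together with convergence of the costs. Hence $\|u_h\|$ converges to the norm of the limit, and the convergence is strong. □

The locking is thus caused by the single field $\boldsymbol\xi$, which can be subtracted. The idea of treating the singular part separately is taken from the singular function methods for the Poisson equation [2, 4]. In view of (2.2), we define

$$
k_h(y_h,u_h):=\frac1\pi\big((u_h+f,S^*)+(y_h,\Delta S^*)\big)
$$

and replace the gradient constraint in $(P_h)$ by

$$
\big|\nabla y_h|_T-k_h(y_h,u_h)\,\boldsymbol\xi_T\big|\le\langle\psi\rangle_T\quad\text{for all }T\in\mathcal T_h. \tag{5.4}
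$$

This is a rank-one change of the constraint operator. The problem remains strictly convex, and $(0,-f)$ remains feasible.

**Theorem 5.2.** *Let $\psi\in L^2(\Omega)$ with $\psi\ge\underline\psi>0$ be arbitrary. On quasi-uniform meshes, the solutions of the discrete problem with the constraint (5.4) converge in $H^1\times L^2$ to the solution of (P).*

*Proof.* Write $y=k(y)S+z$ and $\hat k:=k_h(R_hy,u)$. By (2.2) and (5.1), $|k(y)-\hat k|\le Ch^{2\lambda}$. Since $3\lambda>1$, Lemma 5.1 gives, uniformly in $T$,

$$
\nabla R_hy|_T-\hat k\,\boldsymbol\xi_T=\langle\nabla y\rangle_T+\langle\nabla(R_hz-z)\rangle_T+(k(y)-\hat k)\boldsymbol\xi_T=\langle\nabla y\rangle_T+o(1).
$$

Hence $(t_hR_hy,\,t_h(u+f)-f)$ is feasible for suitable $t_h\to1$. The discrete optimal costs therefore have upper limit at most $J(y,u)$.

For the discrete solutions, $k_h$ is bounded and $\|\boldsymbol\xi\|\to0$. Their weak accumulation points are thus feasible for (P). We conclude as in the proof of Theorem 5.1. □

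## 6. A Test Example

Example 2 of [10] is posed on the sector $\Omega=K_1$ with $\omega=\frac32\pi$ and $\lambda=\frac23$. Its data are

$$
\alpha=1,\qquad f=0,\qquad y_d=s,\qquad y=s\text{ on }\partial\Omega,\qquad\psi=0.1\,r^{-1/3}+0.9 .
$$

The bound is critical with $k_*=0.15$.

The proof of (3.2) uses the discrete equation, the constraints and the convergence only near the origin. It therefore applies however the arc and its boundary values are approximated. Together with the following result, it shows that the discrete solutions of this example do not converge to $(y,u)$ in $H^1\times L^2$ on any quasi-uniform family of meshes.

**Proposition 6.1.** *The optimal state of this example satisfies $k(y)=0.15$.*

*Proof.* Put $t:=r^{1/3}$. The function $w:=s-y\in H_0^1(\Omega)$ minimizes $\|w\|^2+\|\Delta w\|^2$ among all $w$ for which $s-w$ is feasible, and $a:=k(w)\ge0.85$. We assume $a>0.85$ and construct a feasible descent direction.

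Let

$$
w_1:=\Big(t^2-\frac54t^4+\frac14t^8\Big)\sin\lambda\phi,\qquad\text{so that}\qquad-\Delta w_1=\frac53(r^{-\lambda}-r^\lambda)\sin\lambda\phi .
$$

Green's formula gives $(\Delta w_1,\Delta v)=\frac{5\pi}3k(v)$ for all $v\in H_0^1$ with $\Delta v\in L^2$. Hence $z:=w-aw_1\in H^2\cap H_0^1$ satisfies

$$
\|\Delta w\|^2=\frac{5\pi}3a^2+\|\Delta z\|^2.
$$

*Step 1: a comparison state.* With $\varrho:=45r/16$, let $H:=0.3\varrho^{4/3}-0.03\varrho^{8/3}$ for $\varrho\le1$, and $H:=0.9r-0.05$ otherwise. Then $H\in C^1$, $H(1)=0.85$ and $0\le H'\le0.9$. So $0.15s+H\sin\lambda\phi$ is feasible. Moreover, $0\le0.85r^{2/3}-H\le(1-r)/3$. Comparing costs, we get

$$
\frac4{3\pi}\|\Delta w\|^2\le0.172\Big(\frac{45}{16}\Big)^2+\int_{16/45}^1\Big(\frac1{2r}+\frac1{45r^2}\Big)^2r\,dr+\frac1{108}<1.67031 .
$$

Consequently,

$$
a\le0.867,\qquad\frac4{3\pi}\|\Delta z\|^2\le0.0648. \tag{6.1}
$$

*Step 2: two estimates for $z$.* Write $z=r\sum_{m\ge1}z_m(\sigma)\sin\nu_m\phi$ with $\sigma=\log r$ and $\nu_m=2m/3$. By Hardy's inequality, $z_m\in H^2(-\infty,0)$, and $z_m(0)=0$. For any such function $Z$ and constants $p,q$ with $p+q=2$, integration by parts gives

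$$
\begin{aligned}
&\int\big[(\partial_\sigma+p)^2-\nu_m^2\big]Z\;\big[(\partial_\sigma+q)^2-\nu_m^2\big]Z\,d\sigma\\
&\quad=2Z'(0)^2+\int\Big(Z''^2+(6pq-4+2\nu_m^2)Z'^2+(p^2-\nu_m^2)(q^2-\nu_m^2)Z^2\Big)d\sigma .
\end{aligned}\tag{6.2}
$$

Let $N_m$ be this quantity for $Z=z_m$ and $p=q=1$. Then $\sum N_m=\frac4{3\pi}\|\Delta z\|^2$, and

$$
\sup z_m^2\le\|z_m\|_{L^2}\|z_m'\|_{L^2}\le c_mN_m,\qquad c_m:=\frac1{2|1-\nu_m^2|\sqrt{2+2\nu_m^2}} .
$$

We have $c_1\le0.5296$, $c_2\le0.2728$, $c_3\le0.0528$, and $c_m\le1.39\,m^{-3}$ for $m\ge4$. Thus $\sum c_m\le0.911$, and (6.1) and the Cauchy–Schwarz inequality give

$$
|z|\le0.243\,r. \tag{6.3}
$$

Given a small $r_1>0$, choose a smooth radial function $\eta>0$ that equals $1/t$ for $r\ge r_1$ and is constant near the origin. We require that $\vartheta:=-\partial_\sigma\log\eta$ take values in $[0,\frac13]$ and that $\sup|\partial_\sigma\vartheta|$ be small.

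Up to the factor $3\pi/4$, the $m$-th mode of $(\Delta z,\Delta(\eta z))$ is the left-hand side of (6.2) with $Z=\eta^{1/2}z_m$ and $p,q=1\pm\vartheta/2$. No $\nu_m$ lies in $[\frac56,\frac76]$. The integrand on the right of (6.2) is therefore at least $c(Z''^2+\nu_m^2Z'^2+\nu_m^4Z^2)$, uniformly in $m$. The variation of $p$ and $q$ adds terms bounded by $C\sup|\partial_\sigma\vartheta|$ times the same expression. Hence $(\Delta z,\Delta(\eta z))\ge0$. With $\zeta:=0.7(1+\eta)$ we obtain

$$
(\Delta z,\Delta(\zeta z))\ge0. \tag{6.4}
$$

*Step 3: feasibility.* Let $y_1:=y+z=s-aw_1$ and $P:=\frac53t-\frac23t^5$. Then $|\nabla y_1|\le\frac{2(1-a)}{3t}+aP$. The concave function $P-\frac2{3t}$ is bounded by $0.37$ on $(0,1]$. Using (6.1), we find

$$
\psi-|\nabla y_1|\ge\frac{2(a-0.85)}{3t}+0.9-aP\ge0.8937-0.85P. \tag{6.5}
$$

We claim that, for sufficiently small $r_1$,

$$
\zeta\,(\psi-|\nabla y_1|)-|z||\nabla\zeta|\ge g-\psi=\frac{17}{30t}-0.9. \tag{6.6}
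$$

For $r<r_1$ we have $|z||\nabla\zeta|\le0.081\zeta$ and $\zeta\ge0.7r_1^{-1/3}$. Since $a>0.85$, the first bound in (6.5) gives (6.6) there.

For $r\ge r_1$ we use (6.3) and the second bound in (6.5). After multiplication by $t$, the difference of the two sides of (6.6) is at least

$$
\begin{aligned}
&0.7(1+t)(0.8937-0.85P)-0.0567-\frac{17}{30}+0.9t\\
&\qquad\ge0.002+t\Big(0.5339+\frac{119}{300}\big(t^4+t^5-\tfrac52t\big)\Big).
\end{aligned}
$$

This is positive, because the convex function $t^4+t^5-\frac52t$ exceeds $-1.343$ on $[0,1]$.

Now put $v:=w+\zeta z$. Then

$$
\nabla(y+\epsilon v)=(1-\epsilon-\epsilon\zeta)\nabla y+\epsilon\,(\nabla s+\zeta\nabla y_1+z\nabla\zeta).
$$

Since $\zeta$ is bounded, (6.6) shows that $y+\epsilon v$ is feasible for small $\epsilon>0$.

*Step 4: descent.* Optimality of $y$ implies $(w,v)+(\Delta w,\Delta v)\le0$. But $k(\zeta z)=0$ and (6.4) give $(\Delta w,\Delta v)\ge\|\Delta w\|^2>3$. Moreover, $|\zeta z|\le0.35$ by (6.3), so $(w,v)\ge-\frac14\|\zeta z\|^2>-1$. This contradiction shows $a=0.85$. □
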